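# Which Group Preferences Can Be Hashed? Universal Locality Sensitive Hashing for Set-Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Set-query LSH (SLSH) retrieves points that are similar to a whole group, where an aggregation rule combines the similarities to the members. Kaplan and Tenenbaum gave SLSH families for power means with positive integer exponents and for geometric means with rational weights. Their families are *universal*: one family serves all similarity thresholds. We ask which rules have a universal family.

We answer this for general achievable similarities, for the Hamming similarity and for the angular similarity, by an explicit condition on a power series. For the power mean with exponent $p$, the condition gives three different answers. Under the Jaccard similarity, the cases found by Kaplan and Tenenbaum are the only ones. Under the Hamming similarity, a universal family exists exactly when $p>-2$. Under the angular similarity, one exists exactly when $p>-4$.

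The center (least-misery) similarity has no universal family in any of these settings, and we determine the cost of approximating it. For groups of constant size, the largest $\lambda$ for which a collision probability can equal $\lambda\cdot(\text{center similarity}\pm\varepsilon)$ is $\exp\big(-\Theta\big(1/(\varepsilon^2\log\frac1\varepsilon)\big)\big)$.

## 1 Introduction

This paper studies which ways of aggregating the preferences of a group can be expressed by the collision probability of a hash family.

Locality Sensitive Hashing (LSH) [12] indexes a database with random functions under which similar points tend to collide. A similarity $s$ is *achievable* if some family has collision probability exactly $s(x,y)$. The Hamming, angular and Jaccard similarities are the standard examples [7].

Motivated by group recommendations, Kaplan and Tenenbaum [14] introduced *set-query LSH* (SLSH). The query is a group $Q=(q_1,\dots,q_k)$, and a data point $x$ is scored by aggregating the numbers $t_i=s(q_i,x)$. For every achievable $s$, they achieve $\frac1k\sum_i t_i^p$ for $p\in\mathbb N$ by hashing a random member $p$ times. They achieve $\prod_i t_i$ by hashing all members, and they handle rational weights in this product by repeating members.

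These families work for all thresholds at once. Neyshabur and Srebro [17] call such a family *universal*. Universality matters because the best available score varies from query to query, and is unknown when the index is built.

The constructions of [14] leave out many natural rules. Power means become more protective of the least satisfied member as $p$ decreases. They pass through the harmonic mean at $p=-1$ and reach least misery at $p=-\infty$, and avoiding misery is known to matter to real groups [16]. Are integer exponents and rational weights artifacts of the constructions? How close to least misery can a universal family get?

### Our contribution

We call a rule *hashable* if it has a universal family whose guarantees do not depend on the dimension.

**A characterization.** A rule is hashable exactly when some increasing transformation of it has a power series of finite norm (Theorem 3). The norm is taken over all matrices of similarities that can occur *within* a group. As a consequence, the only rules that are achievable with no transformation are weighted averages, which are achieved by hashing one random member.

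**Power means.** For every $k\ge2$, all positive weights and every real $p$, we obtain the following classification (Corollary 6 and Theorem 7). The case $p=0$ is the geometric mean.

| Similarity | The weighted power mean is hashable if and only if |
|---|---|
| Jaccard, or all achievable similarities | $p\in\{1,2,\dots\}$, or $p=0$ and the weights are rational |
| Hamming, on binary vectors | $p>-2$ |
| Angular | $p>-4$ |

Thus both arithmetic restrictions in [14] are necessary at the level of generality considered there, and both disappear for the Hamming and angular similarities. Some of the new families must exploit the relations between the members. For example, under the Hamming similarity the harmonic mean is hashable, but no mixture of concatenated bit samples hashes it (Remark 8).

**Center similarity.** Least misery is not hashable in any of these settings. We give matching upper and lower bounds on the scale at which it can be approximated (Theorem 10).

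Our results concern collision probabilities. We do not optimize the exponent $\rho$ or bound the evaluation time of the families in Theorem 3. The impossibility results do not exclude families that are tuned to a single threshold.

### Other related work

The closest earlier result is due to Chierichetti and Kumar [9]. They show that the functions of *one* similarity that preserve achievability by *symmetric* families are essentially the probability generating functions. This parallels Schoenberg's theorem on positive definite kernels [18]. Both results rely on positive semidefiniteness, which is unavailable for set-queries.

For asymmetric families and a single query point, Aumüller et al. [2] construct scaled polynomial collision probabilities, and Charikar and Siminelakis [8] approximate log-convex functions of the inner product. Chierichetti et al. [10] study multiplicative approximation of similarities that are not achievable. We know of no earlier classification of aggregation rules.

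We use several known tools. Viewing collision probabilities as inner products of unit vectors is standard (see [17]), and the converse direction is Krivine's rounding [15, 1]. Our lower bound for least misery uses Beckner's inequality for imaginary noise [3], which Chang et al. [6] recently used to prove bilinear Fourier level inequalities. Our upper bound adapts polynomial estimators for nonsmooth functionals from statistics [5, 13].

## 2 Preliminaries

Fix $k\ge2$. A set-query is an ordered $k$-tuple, possibly with repetitions. A *family* is a distribution over pairs of functions $(f,g)$, and its collision probability is $P(Q,x)=\Pr[f(Q)=g(x)]$. It is an $(S,cS,p_1,p_2)$-SLSH for a score $s^*$ if $P\ge p_1$ whenever $s^*\ge S$, and $P\le p_2$ whenever $s^*\le cS$.

### Rules and settings

A *rule* is a continuous function $F:[0,1]^k\to[0,1]$ with $\min_i t_i\le F(t)\le\max_i t_i$. It defines the score $s_F(Q,x)=F(s(q_1,x),\dots,s(q_k,x))$. For positive weights $\omega_i$ summing to 1, the power means are
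$$M_p(t)=\Big(\sum_i\omega_it_i^p\Big)^{1/p}\quad(p\ne0),\qquad M_0(t)=\prod_it_i^{\omega_i},$$
extended to the closed cube by continuity.

A *setting* is a class of similarities. The *achievable setting* consists of all achievable similarities on finite domains. The other three settings contain one similarity for each $d$:

- *Hamming:* the fraction of agreeing coordinates, on $\{\pm1\}^d$.
- *Angular:* $1-\angle(x,y)/\pi$, on the unit sphere of $\mathbb R^d$.
- *Jaccard:* $|x\cap y|/|x\cup y|$, on nonempty subsets of $[d]$.

**Definition 1 (Hashable rule).** A rule $F$ is *hashable* in a setting if we can assign a family $H_s$ to each $s$ in the setting so that the following holds. For all $S\in(0,1]$ and $c\in(0,1)$ there are $p_1>p_2$, independent of $s$, such that every $H_s$ is an $(S,cS,p_1,p_2)$-SLSH for $s_F$.

### Kernels

In three of the settings, $s=\sigma(K)$ for a kernel $K(x,y)=\langle\phi(x),\phi(y)\rangle$ with unit vectors $\phi(x)$. The kernel takes values in an interval $I$, and the matrix $(K(q_i,q_j))_{i,j}$ of a set-query lies in a set $\mathcal G$.

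| Setting | $\sigma(u)$ | $I$ | $\mathcal G$ |
|---|---|---|---|
| Achievable | $u$ | $[0,1]$ | convex hull of the 0/1 matrices of equivalence relations on $[k]$ |
| Hamming | $(1+u)/2$ | $[-1,1]$ | convex hull of $\{yy^T:y\in\{\pm1\}^k\}$ |
| Angular | $\arccos(-u)/\pi$ | $[-1,1]$ | all real correlation matrices |

In the first row, $\phi(x)$ is the indicator function $(h,\gamma)\mapsto\mathbf 1[h(x)=\gamma]$, where $h$ is drawn from a family that achieves $s$.

### Additional definitions

We write $|\cdot|$ for the Euclidean norm. We identify a homogeneous polynomial $A$ of degree $m$ with its symmetric coefficient tensor, and put
$$\|A\|_G=\langle A,G^{\otimes m}A\rangle^{1/2}.$$
If $G=LL^T$ for a real matrix $L$, this is the Euclidean norm of the tensor of $w\mapsto A(Lw)$. Hence $|A(Lw)|\le\|A\|_G|w|^m$ for every complex $w$.

**Definition 2 (Admissible function).** A function $\Phi:I^k\to\mathbb R$ is *admissible with bound $B>0$* if $\Phi=\sum_{m\ge0}A_m$ on $I^k$, with $A_m$ homogeneous of degree $m$, and there is a probability vector $(\mu_m)_{m\ge0}$ such that
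$$\sum_m\frac{\|A_m\|_G^2}{\mu_m}\le B^2\qquad\text{for all }G\in\mathcal G. \tag{1}$$
Here $\mu_m=0$ is allowed only if $A_m=0$.

Every polynomial is admissible. By Cauchy–Schwarz, (1) gives $\sum_{m>M}\|A_m\|_G\le B(\sum_{m>M}\mu_m)^{1/2}$. So the series converges uniformly on
$$\mathcal D=\{Lw:\ LL^T\in\mathcal G,\ w\text{ complex},\ |w|\le1\}.$$
Since $\mathcal G$ contains the identity, $\mathcal D$ contains the unit ball of $\mathbb C^k$.

## 3 Universal schemes

In this section we characterize the hashable rules in the three kernel settings.

**Theorem 3.** *In the achievable, Hamming and angular settings, a rule $F$ is hashable if and only if there is a continuous, strictly increasing $\psi:[0,1]\to\mathbb R$ for which*
$$\Phi(u)=\psi\big(F(\sigma(u_1),\dots,\sigma(u_k))\big)$$
*is admissible. More precisely:*

*(a) If $\Phi$ is admissible with bound $B$, then every $s$ in the setting has a family with $P=\frac12+\frac{\ln(1+\sqrt2)}{\pi B}\,\psi(s_F)$.*

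*(b) If families $H_s$ satisfy Definition 1, then there is such a $\psi$ with $P=\psi(s_F)$ whenever $0<s_F<1$, and $\Phi$ is admissible with bound 1. In the achievable setting, it suffices to have families for the fraction of agreeing coordinates on $[d]^d$, for all $d$.*

*Proof of (a).* Summing over the indices with $\mu_m>0$, define
$$a(Q)=\frac1B\bigoplus_m\mu_m^{-1/2}\sum_{i_1,\dots,i_m}A_m(i_1,\dots,i_m)\,\phi(q_{i_1})\otimes\dots\otimes\phi(q_{i_m}),$$
$$b(x)=\bigoplus_m\mu_m^{1/2}\phi(x)^{\otimes m}.$$
Then $|b|=1$ and $\langle a,b\rangle=\psi(s_F)/B$. Also $|a|\le1$, by (1) applied to the matrix of $Q$. Add a coordinate to make $a$ a unit vector.

Now apply Krivine's rounding. Let $\alpha=\ln(1+\sqrt2)$, so that $\sinh\alpha=1$, and let $c_j=(\alpha^{2j+1}/(2j+1)!)^{1/2}$. The unit vectors $\bigoplus_j(-1)^jc_ja^{\otimes(2j+1)}$ and $\bigoplus_jc_jb^{\otimes(2j+1)}$ have inner product $\sin(\alpha\langle a,b\rangle)$. A random Gaussian hyperplane puts them on the same side with probability $\frac12+\alpha\langle a,b\rangle/\pi$. ∎

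Part (b) is proved in Appendix A. We generate a random group with a prescribed matrix $G$, together with a data point correlated with it, and expand the collision probability in an orthogonal basis. The number $\mu_m$ is the weight of the data hash at degree $m$. The data hash does not see the group, so one vector $\mu$ must serve every $G$.

**Corollary 4.** *If $s_F$ itself is achievable for every achievable $s$, then $F$ is a weighted average.*

*Proof.* By Theorem 3(b), $F$ is admissible with bound 1. Since $F(\tau,\dots,\tau)=\tau$, we have $A_1(1,\dots,1)=1$. For the all-ones matrix $G$ this says $\|A_1\|_G=1$, so (1) forces $\mu_1=1$. Hence $F$ is linear, and a linear rule is a weighted average. ∎

## 4 Homogeneous rules and the Jaccard similarity

A rule is *homogeneous* if $F(\tau t)=\tau F(t)$ for all $\tau\in[0,1]$. For such rules the characterization becomes algebraic.

**Theorem 5.** *For a homogeneous rule $F$, the following are equivalent:*

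1. *$F^m$ is a polynomial for some integer $m\ge1$.*
2. *$F$ is hashable in the achievable setting.*
3. *$F$ is hashable in the Jaccard setting.*

*Proof.* Theorem 3 with $\psi(\tau)=\tau^m$ shows that 1 implies 2. The Jaccard similarity is achievable, so 2 implies 3.

Assume 3, and map $x\in[d]^d$ to the set $\{(a,x_a):a\in[d]\}$. Strings that agree on a fraction $t$ of their coordinates become sets of Jaccard similarity $j(t)=t/(2-t)$. So we obtain universal families on $[d]^d$ for the rule $j^{-1}(F(j(t_1),\dots,j(t_k)))$.

Apply Theorem 3(b) to this rule, and substitute $j^{-1}(t_i)=2t_i/(1+t_i)$ in each variable. We get a strictly increasing $\psi$ such that $\psi\circ F$ agrees, for small $t\ge0$, with a function holomorphic near the origin. Let $\sum_mA_m$ be the homogeneous expansion of that function.

For $t\in[0,1]^k$, the rule has the same value at $\tau t$ and at $\tau F(t)\cdot(1,\dots,1)$. Comparing powers of $\tau$ gives
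$$A_m(t)=A_m(1,\dots,1)\,F(t)^m .$$
Since $\psi$ is not constant near 0, some $m\ge1$ has $A_m(1,\dots,1)\neq0$. ∎

**Corollary 6.** *In the Jaccard and achievable settings, $M_p$ is hashable if and only if $p$ is a positive integer, or $p=0$ and all weights are rational.*

*Proof.* In the listed cases a power of $M_p$ is a polynomial. Conversely, suppose $M_p^m$ is a polynomial, and let $R(\tau)=M_p(\tau,1,\dots,1)^m$.

If $p>0$, then $R(\tau)-R(0)\sim c\tau^p$ as $\tau\to0$, with $c>0$. So $p$ is an integer. If $p<0$, the formula for $R$ defines a bounded, nonconstant analytic function on $(0,\infty)$, which cannot agree with a polynomial on an interval. If $p=0$, then $M_0^m=\prod_it_i^{m\omega_i}$, so every $m\omega_i$ is an integer. ∎

## 5 Power means for the Hamming and angular similarities

In the achievable setting, similarity zero is the center of the power series, and this causes the rigidity of Section 4. In the Hamming and angular settings it is the point $u=-1$, on the boundary of the domain of convergence. Mild singularities are allowed there.

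**Theorem 7.** *For all $k\ge2$, all positive weights and all real $p$, the rule $M_p$ is hashable in the Hamming setting if and only if $p>-2$. It is hashable in the angular setting if and only if $p>-4$.*

We describe where the thresholds come from, and give the proof in Appendix B. Let
$$\Omega_k=\{u\in\mathbb C^k:\ |u_i+u_j|+|u_i-u_j|<2\ \text{ for all }i,j\}.$$
In both settings, $\mathcal D$ lies in the closure of $\Omega_k$, with equality for $k=2$. On $\Omega_k$, the arguments of the numbers $v_i=1+u_i$ differ by less than $\pi/2$. So the terms of $\sum_i\omega_iv_i^{-\gamma}$ cannot cancel when $\gamma<2$.

When $\gamma\ge2$ they can cancel. Complex level curves of the rule then run into the corner $u=(-1,\dots,-1)$, and continuity at the corner forces $\Phi$ to be constant. Near $u=-1$, the Hamming similarity is proportional to $v$ and the angular similarity to $\sqrt v$. This gives $\gamma=-p$ and $\gamma=-p/2$, respectively.

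**Remark 8.** Condition (1) is weaker than absolute summability of the Taylor coefficients, and Theorem 7 needs the difference. Consider the Hamming setting with $k=2$. Any mixture of concatenations of independently sampled, possibly flipped, bits of the members has a collision probability with absolutely summable coefficients in $u_1,u_2$. Such a function is continuous on the closed bidisc.

Suppose it equals $\psi\circ M_{-1}$, with equal weights. As in Appendix B.2, it is then constant on the curve $1/t_1=2+i\tau$, $1/t_2=2-i\tau$, $\tau\ge0$, where $t_i=(1+u_i)/2$. This curve lies in the open bidisc and runs from $t=(\frac12,\frac12)$ to $t=(0,0)$. So $\psi(\frac12)=\psi(0)$, and these mixtures cannot hash the harmonic mean.

## 6 Center similarity

The center similarity is $s_{cen}(Q,x)=\min_is(q_i,x)$.

**Proposition 9.** *The rule $\min_it_i$ is not hashable in any of the four settings.*

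*Proof.* In the Jaccard and achievable settings, this follows from Theorem 5. In the other two, $\Phi$ would be analytic near the origin. Each partial derivative $\partial_i\Phi$ vanishes on the open set where $u_i$ is not minimal, and therefore vanishes near the origin. This contradicts the strict monotonicity of $\psi$. ∎

We therefore allow both an error and a scaling. Let $\lambda_k(\varepsilon)$ be the supremum of all $\lambda>0$ such that every $s$ in the setting has a family with
$$\big|P(Q,x)/\lambda-s_{cen}(Q,x)\big|\le\varepsilon\qquad\text{for all }Q,x. \tag{2}$$
With $1/\lambda$ tables, each data point is then retrieved $s_{cen}\pm\varepsilon$ times in expectation. Estimating each $t_i$ from $O_k(\varepsilon^{-2})$ hash values leads to $\lambda=\exp(-O_k(\varepsilon^{-2}))$. Exactly one logarithmic factor can be saved in the exponent.

**Theorem 10.** *For every fixed $k\ge2$, in each of the four settings,*
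$$\ln\frac1{\lambda_k(\varepsilon)}=\Theta\Big(\frac1{\varepsilon^2\ln(1/\varepsilon)}\Big)\qquad\text{as }\varepsilon\to0.$$

The proof is in Appendix C. For the lower bound, we show that $P/\lambda$, as a function of a complex correlation $z$, grows at most like $\lambda^{-O(|z|^2)}$. Such a function is locally close to a polynomial of low degree, so it cannot follow the corner of the minimum. The construction uses local polynomials at the same scale.

## 7 Conclusions and directions for future work

We characterized the aggregation rules that have universal SLSH families, classified the power means, and determined the cost of approximating least misery for groups of constant size.

Three questions remain. The first is to find quickly computable families, with a good exponent $\rho$, for the negative exponents in Theorem 7. The second is the dependence of $\lambda_k(\varepsilon)$ on $k$. The third is to characterize the nonhomogeneous rules that are hashable for the Jaccard similarity.

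## A Missing proofs from Section 3

### A.1 Random set-queries

Let $\Sigma=[d]$ in the achievable setting, and $\Sigma=\{\pm1\}$ in the other two. Data points are drawn from $\Sigma^d$, and $P_d$ denotes the collision probability in dimension $d$. Let $1,(\chi_r)_r$ be a real orthonormal basis for the functions on $\Sigma$, under the uniform measure.

An *experiment* generates the $d$ coordinates of $(Q,x)$ independently. In each coordinate it draws a variable $Y$, which determines that coordinate of every $q_i$. It then draws the coordinate $X$ of $x$. An experiment is specified by a distribution $\nu$. It comes with a matrix $L$, a parameter $w$ ranging over a set $W$, and functions $e_{b,r}$, where $b$ indexes the columns of $L$.

**Achievable setting.** Here $\nu$ is a distribution on partitions $\Pi$ of $[k]$. The variable $Y$ consists of $\Pi\sim\nu$ and independent uniform symbols $\xi_J$ for the blocks $J\in\Pi$. The members in $J$ receive the symbol $\xi_J$.

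Choose $\theta_{\Pi,J}\ge0$ with $\sum_J\theta_{\Pi,J}\le1$. Let $X=\xi_J$ with probability $\theta_{\Pi,J}$, and otherwise let $X$ be a fresh uniform symbol. For $b=(\Pi,J)$ with $\nu_\Pi>0$, put
$$L_{i,b}=\sqrt{\nu_\Pi}\,\mathbf 1[i\in J],\qquad w_b=\sqrt{\nu_\Pi}\,\theta_{\Pi,J},\qquad e_{b,r}=\nu_\Pi^{-1/2}\,\mathbf 1[\Pi\text{ is drawn}]\,\chi_r(\xi_J).$$

**Hamming and angular settings.** Here $\nu$ is a finitely supported distribution on vectors $y\in\mathbb R^k$ with $\mathbb Ey_i^2=1$ for all $i$. In the Hamming setting we require $y\in\{\pm1\}^k$. The variable $Y$ consists of $y\sim\nu$ and a uniform sign $\xi$, and $q_i$ receives $y_i\xi$. In the angular setting we normalize all vectors at the end. A zero vector has probability $o(1)$ and is replaced by a fixed unit vector.

Choose $\theta_y\in[-1,1]$, and let $X$ be a sign with conditional mean $\theta_y\xi$. There is one function $\chi(X)=X$. For $b=y$ in the support of $\nu$, put
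$$L_{i,y}=\sqrt{\nu_y}\,y_i,\qquad w_y=\sqrt{\nu_y}\,\theta_y,\qquad e_y=\nu_y^{-1/2}\,\mathbf 1[y\text{ is drawn}]\,\xi .$$

In both cases $W$ is the set of vectors $w$ obtained from the allowed choices of $\theta$. The experiments have the following properties.

- **(E1)** $X$ is uniform, and the law of $Y$ does not depend on $w$. The functions $e_{b,r}(Y)$ are orthonormal with mean zero, and $\mathbb E[\chi_r(X)\mid Y]=\sum_bw_be_{b,r}(Y)$.
- **(E2)** As $d\to\infty$, the vector $(K(q_i,x))_i$ tends to $Lw$ in probability.
- **(E3)** $W$ is convex, contains 0 and has nonempty interior. If $w$ is interior to $W$ and $|w|<1$, then $Lw$ is interior to $I^k$.
- **(E4)** Every $G\in\mathcal G$ equals $LL^T$ for some experiment. If $G$ is the identity, then $L^Tu\in W$ for all small $u\in I^k$.
- **(E5)** Every interior point $u$ of $I^k$ equals $Lw$ for some experiment and some $w\in W$ with $|w|<1$.

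The first four follow from the definitions and the law of large numbers.

For (E5) in the achievable setting, draw $\tau$ uniformly from $[0,1]$ and let $J^*=\{i:u_i>\tau\}$. Let $\Pi$ be the partition formed by $J^*$ and its complement, and let $\theta_{\Pi,J}=\Pr[J^*=J\mid\Pi]$. Then $Lw=u$ and $|w|^2\le\Pr[J^*\ne\emptyset]<1$.

For (E5) in the other settings, fix $\theta$ with $\max_i|u_i|<\theta<1$. Take all $\theta_y=\theta$, and let the $y_i$ be independent signs with means $u_i/\theta$. Then $Lw=u$ and $|w|=\theta$.

**Lemma 11.** *There is a probability vector $\mu$, depending only on the families, with the following property. For every experiment there are homogeneous polynomials $C_m$ of degree $m$, whose symmetric tensors satisfy $\sum_m|C_m|^2/\mu_m\le1$, and a sequence of dimensions along which*
$$\mathbb E\,P_d(Q,x)\to\sum_mC_m(w)\qquad\text{for all }w\in W\text{ with }|w|<1 .$$

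*Proof.* Write $P_d(Q,x)=\langle U(Q),V(x)\rangle$, where $U(Q)$ and $V(x)$ are the unit vectors $((f,g),\gamma)\mapsto\mathbf 1[f(Q)=\gamma]$ and $((f,g),\gamma)\mapsto\mathbf 1[g(x)=\gamma]$. Expand
$$V(x)=\sum_{T\subseteq[d]}\sum_{r=(r_a)_{a\in T}}\hat V(T,r)\prod_{a\in T}\chi_{r_a}(x_a),$$
and let $\mu_m^{(d)}=\sum_{|T|=m}\sum_r|\hat V(T,r)|^2$. These numbers sum to 1 and do not depend on the experiment. Pass to a subsequence along which each $\mu^{(d)}_m$ converges to some $\mu_m$.

Given an experiment, let $\hat U(T,b,r)=\mathbb E\big[U(Q)\prod_{a\in T}e_{b_a,r_a}(Y_a)\big]$. By (E1) and Bessel's inequality, $\sum|\hat U(T,b,r)|^2\le1$. List the elements of each $T$ in increasing order. Conditioning on the variables $Y_a$ gives
$$\mathbb EP_d=\sum_m\sum_{b_1,\dots,b_m}C^{(d)}_m(b)\,w_{b_1}\cdots w_{b_m},\qquad C_m^{(d)}(b)=\sum_{|T|=m}\sum_r\langle\hat U(T,b,r),\hat V(T,r)\rangle .$$
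By Cauchy–Schwarz,
$$|C_m^{(d)}|^2\le\mu_m^{(d)}\sum_{|T|=m}\sum_{b,r}|\hat U(T,b,r)|^2,$$
so $\sum_m|C_m^{(d)}|^2/\mu_m^{(d)}\le1$. Symmetrizing a tensor does not increase its norm.

Pass to a further subsequence along which every symmetrized tensor converges. The inequality survives in the limit, and the $m$-th term of the series is dominated by $|w|^m$. Finally, if $\sum_m\mu_m<1$, increase $\mu_0$. ∎

### A.2 Proof of Theorem 3(b)

**The function $\psi$.** Take the experiment in which all members coincide: $\nu$ is concentrated on the one-block partition, or on $y=(1,\dots,1)$. Its parameter is a number $w\in I$, and $s_F\to\sigma(w)$ in probability. Define $\psi(\sigma(w))=\sum_mC_m(w)$. The coefficients are absolutely summable, so $\psi$ is continuous on $[0,1]$.

Let $P^-(a)$ be the infimum of $P$ over all similarities and all pairs with $s_F\ge a$. Let $P^+(a)$ be the supremum over those with $s_F\le a$. By Definition 1, $P^+(b)<P^-(a)$ whenever $0<b<a\le1$. Lemma 11 then gives
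$$\psi(b')\le P^+(b)<P^-(a)\le\psi(a')\qquad\text{for }0<b'<b<a<a'<1 .$$
So $\psi$ is strictly increasing. Moreover, a pair with $s_F=a\in(0,1)$ satisfies $\psi(b')<P<\psi(a')$ for all $0<b'<a<a'<1$. By continuity, $P=\psi(a)$.

**The series.** Consider any experiment, and any $w\in W$ with $|w|<1$ for which $Lw$ is interior to $I^k$. By (E2), $0<s_F<1$ with probability tending to 1. Hence
$$\Phi(Lw)=\sum_mC_m(w). \tag{3}$$
Take an experiment for which $LL^T$ is the identity, and define $A_m(u)=C_m(L^Tu)$. By (E4) and (3), $\Phi=\sum_mA_m$ at all small interior points of $I^k$.

Now take an arbitrary experiment, and a point $w$ interior to $W$ with $|w|<1$. For small $\tau>0$, (E3) and (3) give
$$\sum_m\tau^mC_m(w)=\Phi(\tau Lw)=\sum_m\tau^mA_m(Lw).$$
Thus $C_m(w)=A_m(Lw)$ on an open set, and hence identically. So $|C_m|=\|A_m\|_G$ for $G=LL^T$. By (E4) and Lemma 11, inequality (1) holds with $B=1$.

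By (E5) and (3), $\Phi=\sum_mA_m$ on the interior of $I^k$. This interior lies in $\mathcal D$, so the convergence is uniform. By continuity the identity holds on all of $I^k$. ∎

## B Missing proofs from Section 5

Let $\kappa=1$ in the Hamming setting and $\kappa=\frac12$ in the angular setting. Write $v=1+u$. In the unit disc, $\sigma$ is holomorphic, has positive real part, and has nonzero derivative.

We also have $\sigma(u)=v^\kappa\sigma_0(u)$, where $\sigma_0$ is holomorphic near $-1$ and $\sigma_0(-1)>0$. On the disc, $|\sigma_0|$ is bounded above and away from zero, and $\sigma_0'(u)=O(|1-u|^{-1/2})$. In the angular case these facts follow from $\sigma=\frac2\pi\arcsin\sqrt{v/2}$.

For $p<0$, put $\gamma=-\kappa p$. We must show that $M_p$ is hashable for $p\ge0$ and for $0<\gamma<2$, and is not hashable for $\gamma\ge2$.

### B.1 The hashable range

For a series $\Phi=\sum_mA_m$, let
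$$\|\Phi\|_*=\sum_m\max_G\|A_m\|_G,$$
where $G$ ranges over all correlation matrices. If this is finite, then $\Phi$ is admissible in both settings: take $\mu_m$ proportional to the $m$-th summand.

Symmetrization is an orthogonal projection, so $\|AA'\|_G\le\|A\|_G\|A'\|_G$. The series of finite norm therefore form a Banach algebra $\mathcal A$. Every $u\in[-1,1]^k$ is the vector of inner products of $k$ unit vectors with one more unit vector. So $|\Phi(u)|\le\|\Phi\|_*$, and elements of $\mathcal A$ are continuous on the real cube.

A series in a single variable $u_i$ lies in $\mathcal A$ if its coefficients are absolutely summable. We use Hardy's inequality [11, Chapter 3] in the following form. A function $b$ holomorphic in the disc has absolutely summable coefficients if $b'\in H^1$. In particular, this holds if
$$b'(u)=O\big(|1+u|^{-\beta}+|1-u|^{-\beta}\big)\quad\text{for some }\beta<1. \tag{4}$$

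**Lemma 12.** *If $\Phi$ is holomorphic on $\Omega_k$, and its partial derivatives of orders $0,\dots,k+1$ are bounded there by $M$, then $\|\Phi\|_*=O_k(M)$.*

*Proof.* The domain $\Omega_k$ is convex, bounded, and invariant under multiplication by scalars of modulus at most 1. So the homogeneous expansion $\sum_mA_m$ of $\Phi$ converges on it. The function
$$\Big(\sum_iu_i\partial_i\Big)^{k+1}\Phi=\sum_mm^{k+1}A_m$$
is $O_k(M)$ on $\Omega_k$. Cauchy's estimate on complex lines through the origin gives $|A_m|=O_k(Mm^{-k-1})$ on $\Omega_k$, for $m\ge1$.

Let $G=LL^T$ with $L$ square, and let $l_i$ be the rows of $L$. The vectors $l_i+l_j$ and $l_i-l_j$ are orthogonal, and their squared lengths sum to 4. By Cauchy–Schwarz, $Lz\in\Omega_k$ for all complex $z$ with $|z|<1$.

On the unit sphere of $\mathbb C^k$, monomials are orthogonal and $\mathbb E|z^\alpha|^2=(k-1)!\,\alpha!/(k-1+|\alpha|)!$. Therefore
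$$\|A_m\|_G^2=\binom{m+k-1}{m}\,\mathbb E|A_m(Lz)|^2=O_k(M^2m^{-k-3}).$$
Taking square roots and summing over $m$ proves the lemma. ∎

**Nonnegative exponents.** For $p>0$, the function $\sigma^p$ satisfies (4). Hence $\sum_i\omega_i\sigma(u_i)^p\in\mathcal A$. In the same way $\prod_i\sigma(u_i)^{\omega_i}\in\mathcal A$. Theorem 3 applies in both cases.

**Negative exponents with $\gamma<2$.** Expanding $\sigma_0^p$ at $u=-1$, write
$$\sigma(u)^p=c_0v^{-\gamma}+c_1v^{1-\gamma}+b(u),$$
with $c_0>0$ and $c_1$ real. Then $b'=O(|v|^{1-\gamma}+|1-u|^{-1/2})$, so $b$ satisfies (4). Accordingly, split $\sum_i\omega_i\sigma(u_i)^p=y_1+y_2$, where
$$y_1=\sum_i\omega_i\big(c_0v_i^{-\gamma}+c_1v_i^{1-\gamma}\big),\qquad y_2=\sum_i\omega_ib(u_i)\in\mathcal A .$$
Let $R=2\|y_2\|_*+1$ and $\delta=\min_i|v_i|$. The constants below may depend on $k$, $p$ and the weights.

On $\Omega_k$ we have
$$|v_i-v_j|<2-|v_i+v_j-2|\le\operatorname{Re}(v_i+v_j).$$
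Thus $\operatorname{Re}v_i>0$ and $\operatorname{Re}(v_i\bar v_j)>0$. The arguments of the numbers $v_i^{-\gamma}$ therefore lie in a subinterval of $(-\gamma\pi/2,\gamma\pi/2)$ of length less than $\gamma\pi/2<\pi$. The sum $\sum_i\omega_iv_i^{-\gamma}$ has its argument in the same subinterval, and its modulus is at least $\cos(\gamma\pi/4)\sum_i\omega_i|v_i|^{-\gamma}$. The terms involving $c_1$ are $o(\delta^{-\gamma})$ as $\delta\to0$.

It follows that there are $\delta_0>0$ and $\eta\in(0,\pi/2)$ such that $|y_1|=\Omega(\delta^{-\gamma})$ and $|\arg y_1|\le\pi-\eta$ whenever $\delta<\delta_0$. At these points $|y_1+C|\ge\sin\eta\cdot\max(|y_1|,C)$ for every $C>0$. Where $\delta\ge\delta_0$, the function $y_1$ is bounded. So for a large enough constant $C$, the function $E=1/(y_1+C)$ is holomorphic on $\Omega_k$ and satisfies
$$|E|\le1/R,\qquad|E|=O(\delta^\gamma).$$

Let $N=\lceil(k+1)/\gamma\rceil$ and $n\ge N$. A derivative of $y_1$ of order $j\ge1$ is $O(\delta^{-\gamma-j})$. By the chain rule, a derivative of $E^n$ of order at most $k+1$ is a sum of $O(1)$ terms. Each is of size $O(n^l|E|^{n+l}\delta^{-\gamma l-k-1})$ for some $0\le l\le k+1$, which is $O(n^{k+1}R^{N-n})$. Lemma 12 gives $\|E^n\|_*=O(n^{k+1}R^{N-n})$.

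Consequently the series
$$(y_1+y_2+C)^{-N}=\sum_{j\ge0}\binom{-N}{j}\,y_2^{\,j}\,E^{N+j}$$
converges in $\mathcal A$. On $(-1,1)^k\subset\Omega_k$ its sum is $\psi(M_p)$, where $\psi(\tau)=(\tau^p+C)^{-N}$ and $\psi(0)=0$. By continuity, the same holds on the closed cube. This $\psi$ is continuous and strictly increasing, so $M_p$ is hashable by Theorem 3. ∎

### B.2 The remaining exponents

Let $\gamma\ge2$ and suppose $M_p$ is hashable. By taking $q_2=\dots=q_k$ and merging weights, we may assume $k=2$. Let $\Phi$ be the admissible function from Theorem 3.

**The domain of $\Phi$.** Let $u\ne0$ lie in $\overline{\Omega_2}$, and put $a_\pm=|u_1\pm u_2|/2$. Take $L$ with columns $\alpha_+(1,1)^T$ and $\alpha_-(1,-1)^T$, where $\alpha_\pm^2=a_\pm/(a_++a_-)$. Then $LL^T\in\mathcal G$, and $u=Lw$ with $|w|=a_++a_-\le1$. So $\overline{\Omega_2}\subseteq\mathcal D$. Hence $\Phi$ is holomorphic on $\Omega_2$ and continuous on its closure.

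**Level curves.** Let $y=\omega_1\sigma(u_1)^p+\omega_2\sigma(u_2)^p$. On the real open square, $\Phi$ is constant along the level curves of $y$. So $\partial_1\Phi\,\partial_2y=\partial_2\Phi\,\partial_1y$ there, and by analytic continuation on all of $\Omega_2$. Since $\partial_1y$ never vanishes, $\Phi$ is constant along every smooth curve in $\Omega_2$ on which $y$ is constant.

For small $\tau>0$ and $|\zeta|<1$, let $z_1=\tau(1+\zeta)$ and $z_2=\tau(1-\zeta)$. Define $u(\tau,\zeta)$ by $u_i=-1+z_i$ in the Hamming setting, and by $u_i=-\cos\sqrt{2z_i}$ in the angular setting. In both cases $\sigma(u_i)$ is a positive constant times $z_i^\kappa$. Hence
$$y=\text{const}\cdot\tau^{-\gamma}\,T(\zeta),\qquad T(\zeta)=\omega_1(1+\zeta)^{-\gamma}+\omega_2(1-\zeta)^{-\gamma}.$$
The function $T$ has a simple zero at the point $\zeta_0$ given by
$$\frac{1+\zeta_0}{1-\zeta_0}=(\omega_1/\omega_2)^{1/\gamma}e^{i\pi/\gamma}.$$
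This point is not real, and $|\zeta_0|\le1$ because $\gamma\ge2$. As $T$ is conformal near $\zeta_0$, there is a small open sector $\Delta$ with vertex 0 whose local preimage $V=T^{-1}(\Delta)$ lies in the open unit disc.

We claim that $u(\tau,\zeta)\in\Omega_2$ for all $\zeta\in V$ and $0<\tau<\tau_0$, if $\Delta$ and $\tau_0$ are small enough. In the Hamming setting,
$$|u_1+u_2|+|u_1-u_2|=2-2\tau(1-|\zeta|)<2 .$$
In the angular setting, $u_i=-1+z_i-z_i^2/6+O(\tau^3)$, and so
$$|u_1+u_2|+|u_1-u_2|=2-2\tau(1-|\zeta|)-\tfrac{\tau^2}3\big(2|\zeta|-1-\operatorname{Re}\zeta^2\big)+O(\tau^3).$$
If $|\zeta_0|<1$, the linear term proves the claim. If $|\zeta_0|=1$, the linear term is still negative. The bracket is then close to $1-\operatorname{Re}\zeta_0^2>0$, so the quadratic term dominates the error.

**The contradiction.** Fix $\zeta\in V$ and $\tau<\tau_0$. The curve
$$r\mapsto u\big(r\tau,\ T^{-1}(r^\gamma T(\zeta))\big),\qquad0<r\le1,$$
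lies in $\Omega_2$, has constant $y$, and tends to $(-1,-1)$ as $r\to0$. Therefore $\Phi(u(\tau,\zeta))=\Phi(-1,-1)$.

By analyticity this identity extends to nearby complex $\tau$. The map $(\tau,\zeta)\mapsto u$ is locally biholomorphic, so $\Phi$ is constant on an open set, and hence on $\Omega_2$. This contradicts the strict monotonicity of $\psi$, and completes the proof of Theorem 7. ∎

## C Missing proofs from Section 6

We can multiply a collision probability by any factor in $[0,1]$, by sometimes using a pair $(f,g)$ with disjoint ranges. We call this *thinning*.

### C.1 The upper bound on $\lambda_k(\varepsilon)$

Embed $\{\pm1\}^d$ in the setting, by scaling in the angular case and by $x\mapsto\{(a,x_a):a\in[d]\}$ in the Jaccard case. In the achievable setting, use the Hamming similarity. Then $s(q,x)=\sigma(\langle q,x\rangle/d)$, where $\sigma(u)$ is $\frac{1+u}2$, $\frac{\arccos(-u)}\pi$ or $\frac{1+u}{3-u}$. In each case $\sigma$ is increasing and smooth near 0, with $\sigma'(0)\ge1/\pi$.

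Suppose that (2) holds, with $\varepsilon\le1$ and $\lambda\le\frac12$. Let $Q=(q,-q,\dots,-q)$. With $q$ and $x$ independent and uniform, define the polynomial
$$\varphi(z)=\frac1\lambda\,\mathbb E\Big[P(Q,x)\prod_{j=1}^d(1+zq_jx_j)\Big].$$
For real $u\in[-1,1]$, the number $\varphi(u)$ is the mean of $P/\lambda$ over $u$-correlated pairs. So $0\le\varphi(u)\le2$. For large enough $d$, Chebyshev's inequality and the uniform continuity of $\sigma$ give
$$|\varphi(u)-\sigma(-|u|)|\le2\varepsilon\qquad\text{for all }u\in[-1,1]. \tag{5}$$

**Lemma 13.** *For complex $z$ with $|z|\le\frac12$, we have $|\varphi(z)|\le8\lambda^{-8|z|^2}$.*

*Proof.* Draw $(f,g)$, and mark each hash value independently with probability $\lambda$. Let $a(q)$ and $b(x)$ indicate that $f(Q)$ and $g(x)$ are marked. For fixed $q$ and $x$, the mean of $a(q)b(x)$ is $\lambda P+\lambda^2(1-P)$. Hence
$$\Xi(z):=\mathbb E\Big[a(q)b(x)\prod_j(1+zq_jx_j)\Big]=\lambda^2+\lambda^2(1-\lambda)\varphi(z).$$
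In particular, $\Xi(u)\le3\lambda^2$ for real $u\in[-1,1]$.

Beckner's inequality [3] states that for real $\eta$ with $|\eta|\le1$, and any functions $a,b$ on a cube,
$$\Big|\mathbb E\Big[a(q)b(x)\prod_j(1+i\eta q_jx_j)\Big]\Big|\le\|a\|_{1+\eta^2}\,\|b\|_{1+\eta^2}.$$
Write $z=u+iv$ and $\eta=v/(1-|u|)$, so that $|\eta|\le2|z|\le1$. Then
$$1+zq_jx_j=|u|\big(1+\operatorname{sgn}(u)q_jx_j\big)+(1-|u|)(1+i\eta q_jx_j).$$
This expresses $\Xi(z)$ as an average over random restrictions. Each coordinate is fixed with probability $|u|$, to a uniform $q_j$ and to $x_j=\operatorname{sgn}(u)q_j$. The free coordinates carry the parameter $i\eta$.

Let $\bar a$ and $\bar b$ be the means of the restricted indicators. The case $v=0$ gives $\mathbb E[\bar a\bar b]=\Xi(u)$. By Beckner's and Jensen's inequalities,
$$|\Xi(z)|\le\mathbb E\big[(\bar a\bar b)^{1/(1+\eta^2)}\big]\le(3\lambda^2)^{1/(1+\eta^2)}\le3\lambda^{2-8|z|^2}.$$
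Solving for $\varphi$ proves the lemma. ∎

Let $\ell=\ln(1/\varepsilon)$ and $r=C\varepsilon\ell$, for a large constant $C$. Suppose that (2) is attainable with $\lambda\ge e^{-\ell/r^2}$, for a sufficiently small $\varepsilon$. By thinning we may assume equality.

Lemma 13 gives $|\varphi|\le8e^{60\ell}$ on the circle $|z|=er$. By Cauchy's estimates, the Taylor polynomial of $\varphi$ of degree $D=\lceil62\ell\rceil$ is within $8\varepsilon^2$ of $\varphi$ on $[-r,r]$. On the same interval,
$$\sigma(-|u|)=\sigma(0)-\sigma'(0)|u|+O(r^2),$$
and $r^2=o(\varepsilon)$. Together with (5), this yields a polynomial of degree $D$ that approximates $|u|$ on $[-r,r]$ to within $3\pi\varepsilon$.

By Bernstein's theorem [4], every such polynomial has error at least $\beta r/D$, for an absolute constant $\beta>0$. Since $\beta r/D\ge\beta C\varepsilon/63$, this is a contradiction for large $C$. Therefore $\ln(1/\lambda_k(\varepsilon))\ge\ell/r^2=1/(C^2\varepsilon^2\ell)$. ∎

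### C.2 The construction

Let $s$ be achievable, and let $t_i=s(q_i,x)$.

**From estimators to families.** By thinning, there is a family with collision probability $t_i/2$. There is also one with collision probability $(1-t_i)/2$: map the hash values of $q_i$ and $x$ to bits by a common random function, and flip the bit on the query side.

Let $Y\in[0,2]$ be a function of $2n$ independent coins of bias $t_i$ for each $i\in[k]$. Choose an outcome of the $2nk$ coins uniformly. Concatenate independent copies of the corresponding $2nk$ families, and thin by the value of $Y/2$ at this outcome. The collision probability is $\frac124^{-2nk}\,\mathbb EY$.

It therefore suffices to find $Y$ with
$$\big|\mathbb EY-\min_it_i\big|=O_k\big(1/\sqrt{n\ln n}\big) \tag{6}$$
uniformly in $t$, since we can then take $n=O_k(1/(\varepsilon^2\ln\frac1\varepsilon))$.

**The estimator.** Let $n$ be large, and put
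$$r=\sqrt{\ln n/n},\qquad\tau=n^{-1/5},\qquad D=\lfloor\ln n/(30k)\rfloor .$$
Let $v_i$ and $v_i'$ be the means of the first and the last $n$ coins of member $i$. By Hoeffding's inequality, $\|v-t\|_\infty\le r$ except with probability $2k/n^2$. The exception contributes $O_k(n^{-2})$ to (6), so we condition on a vector $v$ with $\|v-t\|_\infty\le r$.

*Case 1: $\min v<\tau$.* Set $Y=\min v'$. Here $\min t\le2\tau$. Except with probability $2ke^{-n\tau^2/2}$, we have $\|v'-t\|_\infty<\tau/2$. In that event, the minima of $t$ and of $v'$ are both attained in $J=\{i:t_i\le3\tau\}$. So, up to the exceptional probability, the bias is at most
$$\sum_{i\in J}\mathbb E|v_i'-t_i|\le k\sqrt{3\tau/n}=O_k(n^{-3/5}).$$

*Case 2: $\min v\ge\tau$.* The function $z\mapsto(\min(v+rz)-\min v)/r$ is 1-Lipschitz and bounded by 1 on $[-1,1]^k$. By Jackson's theorem [19], it is within $O_k(1/D)$ of a polynomial $R$ of degree at most $D$ in each variable. In particular, $|R|\le2$ on this cube.

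Expand $R$ in products of Chebyshev polynomials. There are $(D+1)^k$ products, each with a coefficient of absolute value at most $2^{k+1}$. The monomial coefficients of each product have absolute sum at most $3^{kD}$. So the monomial coefficients of $R$ have absolute sum at most $2\cdot12^{kD}$.

Let $z=(t-v)/r\in[-1,1]^k$. From the last $n$ coins of each member, form $D$ disjoint batches of size $\lfloor n/D\rfloor$. Each batch gives an unbiased estimate of $z_i$, with second moment at most $1+D/(2\ln n)\le2$. Estimate each monomial of $R$ by a product of estimates from distinct batches. This gives an unbiased estimate $\hat R$ of $R(z)$ with
$$(\mathbb E\hat R^2)^{1/2}\le2(12\sqrt2)^{kD}\le2n^{1/10}.$$

The variable $Y_0=\min v+r\hat R$ has mean $\min t\pm O_k(r/D)$. Let $Y$ be $Y_0$ clipped to $[0,2]$. Clipping occurs only when $|r\hat R|>\tau$, and it changes the value by at most $|r\hat R|$. Hence
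$$\mathbb E|Y-Y_0|\le r^2\,\mathbb E\hat R^2/\tau=O(n^{-3/5}\ln n).$$
Since $r/D=O_k(1/\sqrt{n\ln n})$, the bound (6) holds in both cases. This completes the proof of Theorem 10. ∎
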